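# Stability Thresholds for Lazily Refreshed Diversity-Adjusted Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the diversity-adjusted step size for SGD takes a pass over the data. Yazdkhasti, Jiang and Stich therefore suggest refreshing it only with probability $p$. We show that for every $p\in(0,1)$ this method diverges almost surely on a finite sum of ridge regression losses, on which the exact step size converges linearly.

We then determine how far the method can be repaired. Consider strongly convex, $L$-smooth objectives with convex, $KL$-smooth components, in any dimension and with any condition number. Allow any step size in $(0,1/L]$ that is a continuous function of finitely many recent diversity measurements. For fixed $p$ and $K\to\infty$, the largest noise-free step compatible with convergence in $\alpha$-th moment on all these problems is asymptotic to
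$$\frac{\sqrt{(1-p)^{-2/\max\{\alpha,1\}}-1}}{L\sqrt K},\qquad 0<\alpha\le2 .$$
Almost sure convergence has the same threshold as the first moment.

## 1. Introduction

A step size that follows the gradient noise can be large when the sampled gradients agree and small when they do not. Yazdkhasti, Jiang and Stich [14] obtain one by minimizing the descent lemma. It equals $1/(LD)$, where $D$ is the gradient diversity at the current iterate, and they prove convergence rates for it. To lower its cost, their Algorithm 2 measures $D$ with probability $p$ and otherwise reuses the last value. They give no guarantee for this variant.

We ask how much of the exact method survives when measurements are skipped. Let the components be convex and $KL$-smooth, so that the standard SGD step is of order $1/(KL)$. When the noise is small, the exact method safely takes the much larger step $1/L$.

We show that Algorithm 2 can diverge almost surely as soon as it skips more than a fraction $1/\sqrt{K-2}$ of the measurements. No fixed safety factor or moving average removes the problem for all $K$. For fixed $p$, every continuous rule with finite memory must reduce its noise-free step to order $1/(L\sqrt K)$. We find the optimal constant as $K\to\infty$ and give rules that attain it.

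The constant depends on the mode of convergence in an unusual way. Lowering the required moment from two to one permits larger steps. Lowering it further, even to almost sure convergence, gains nothing. The lower bound comes from rare bursts in a steep subspace whose effect is stored in a flat subspace. The matching upper bound comes from a descent lemma for powers $\alpha\in(1,2]$ of the gradient norm, valid for smooth convex functions with a minimizer.

## 2. Related Works

Yin et al. [15] introduced gradient diversity to choose batch sizes. Related ratios set the step size in Schaul et al. [10], Johnson et al. [6] and Horváth et al. [5]. The closest work is [14]. We know of no earlier convergence theorem or lower bound for its lazily refreshed step size.

Reddi et al. [9] showed that Adam can fail on convex problems. There the step size is correlated with the gradient it multiplies. Our step sizes are fixed before the sample is drawn, so every update is unbiased.

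Wu, Ma and E [12] study the mean-square stability of constant-step SGD. W. B. Wu [13, Proposition 9.5] gives a scalar problem on which the step $1/(8L)$ diverges. Its diversity is constant, so a measurement of any age would stabilize it. In our example the divergence is caused by the age of the measurement.

Li et al. [8] refresh a gradient estimator with probability $p$. Their sufficient step size condition contains the factor $\sqrt{(1-p)/p}$, which also appears in our mean-square threshold.

Fang et al. [2] relate almost sure stability of jump linear systems to moments of order tending to zero. In our setting the switching depends on the iterate and stability is required over a whole class of problems. The relevant order is then one.

## 3. Proposed Methods

**Problem Setting.** We minimize $f(\mathbf x)=\mathbb E_\xi f(\mathbf x,\xi)$ using unbiased gradients $\nabla f(\mathbf x,\xi)$. For an integer $K\ge4$, let $\mathcal P(L,K)$ be the class of finite-dimensional problems in which:

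- every $f(\cdot,\xi)$ is convex and $KL$-smooth;
- $f$ is $L$-smooth and strongly convex, with minimizer $\mathbf x^\star$ and minimum $f^\star$;
- $\mathbb E\|\nabla f(\mathbf x^\star,\xi)\|^2<\infty$.

The diversity is
$$D(\mathbf x)=\frac{\mathbb E_\xi\|\nabla f(\mathbf x,\xi)\|^2}{\|\nabla f(\mathbf x)\|^2}\ge1 .$$
It is measured at $\mathbf x_0$, and at each later iterate independently with probability $p\in(0,1)$. A *rule* is a continuous function $\phi:[1,\infty)^q\to(0,1]$, for any finite $q$. *Lazy SGD* performs
$$\mathbf x_{t+1}=\mathbf x_t-\frac{\phi(\mathbf D_t)}{L}\nabla f(\mathbf x_t,\xi_t),\tag{1}$$
where the $\xi_t$ are independent samples and $\mathbf D_t$ lists the last $q$ measurements up to and including time $t$. The list starts as $q$ copies of $D(\mathbf x_0)$. If a measurement finds a zero gradient, the method stays at that point.

Algorithm 2 of [14] is the rule $\phi(D)=1/D$. We call $h=\phi(1,\dots,1)$ the *noise-free step* of a rule. On a noiseless problem, (1) is gradient descent with step $h/L$, whereas the exact method uses $1/L$.

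**Stepsize Derivation.** While a step of size at most $h/L$ is reused, the root-mean-square stochastic gradient grows at exponential rate at most $M=\sqrt{1+Kh^2}$ (Lemma 7). A measurement survives $t$ further iterations with probability $(1-p)^t$. For $h\in(0,1]$ and $\alpha\in(1,2]$ with $(1-p)M^\alpha<1$, we therefore define
$$B=\sum_{t\ge0}(1-p)^t(1+t)^\alpha M^{\alpha t},\qquad
\phi_\alpha(D)=\min\left\{h,\ \Big(\frac{\alpha-1}{3BD^{\alpha/2}}\Big)^{1/(\alpha-1)}\right\}.\tag{2}$$
For $\alpha=2$ this is $\min\{h,1/(3BD)\}$, the step size of [14] with a safety factor and a cap.

**Discussion.** The following heuristic explains why the first moment matters. Let the iterate have size one in a flat, quiet subspace of curvature $\mu$, where it decays at rate about $\mu$. A steep, noisy component is invisible to the diversity when it is a small multiple of $\mu$. A measurement then selects the step $h/L$.

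If this step is reused $N$ times, with $M^N\approx1/\mu$, the steep component reaches size one and its noise enlarges the flat component. Such a burst has probability about $(1-p)^N$. This exceeds the decay rate $\mu$ precisely when $(1-p)M>1$.

## 4. Divergence and Convergence Rates

Write $\rho(v)=1-2v+(K-1)v^2$.

**Theorem 1** *Let $p\in(0,1)$, and let $\phi$ be any rule with noise-free step $h$.*

*(a) If $(1-p)\sqrt{\rho(h)}>1$, there is a quadratic problem in $\mathcal P(L,K)$ on which, from every $\mathbf x_0\ne\mathbf x^\star$,*
$$\liminf_{t\to\infty}\frac1t\log\|\mathbf x_t-\mathbf x^\star\|>0\quad\text{almost surely}.$$
*For $\phi(D)=1/D$ the condition reads $1-p>1/\sqrt{K-2}$, and the problem can be taken to be a finite sum.*

*(b) Under the same condition, there is a problem in $\mathcal P(L,K)$ with uniformly bounded gradient variance on which, from every $\mathbf x_0\neq\mathbf x^\star$,*
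$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2>0 .$$

*(c) If $\alpha\in(1,2]$ and $(1-p)\rho(h)^{\alpha/2}>1$, there are a quadratic finite sum in $\mathcal P(L,K)$ and a starting point for which $\mathbb E\|\mathbf x_t-\mathbf x^\star\|^\alpha\to\infty$.*

The problem in (b) is smooth and strongly convex and has bounded variance. Hence neither convergence theorem of [14] extends to lazy refreshing, for any $p\in(0,1)$.

**Theorem 2** *Let $\alpha\in(1,2]$ and $h\in(0,1]$ satisfy $(1-p)(1+Kh^2)^{\alpha/2}<1$. On every problem in $\mathcal P(L,K)$, lazy SGD with the rule (2) satisfies*
$$\sum_{t\ge0}\mathbb E\big[\phi_\alpha(D(\mathbf x_t))\|\nabla f(\mathbf x_t)\|^\alpha\big]\le\frac{3L^\alpha\|\mathbf x_0-\mathbf x^\star\|^\alpha}{p(\alpha-1)},\tag{3}$$
*where the summand is zero at $\mathbf x^\star$. Moreover, $\mathbf x_t\to\mathbf x^\star$ almost surely and in $\alpha$-th moment. If $\alpha=2$ and the gradient variance is at most $\sigma^2$, then with $\Delta=f(\mathbf x_0)-f^\star$,*
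$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{6(h^{-1}+3B)L\Delta}{pT}+\sigma\sqrt{\frac{18BL\Delta}{pT}}.\tag{4}$$

For $\alpha\in(0,2]$, let $\Gamma_\alpha(p,K)$ be the supremum of the noise-free steps of all rules for which $\mathbb E\|\mathbf x_t-\mathbf x^\star\|^\alpha\to0$ on every problem in $\mathcal P(L,K)$ and from every start. Define $\Gamma_0$ in the same way with almost sure convergence. The rules may depend on $p$, $K$ and $\alpha$.

**Corollary 3** *Fix $p\in(0,1)$ and $\alpha\in[0,2]$, and let $\chi=\sqrt{(1-p)^{-2/\max\{\alpha,1\}}-1}$. Then*
$$\Gamma_\alpha(p,K)\le\frac{1+\sqrt{1+(K-1)\chi^2}}{K-1}\quad\text{for all }K\geq4,\qquad \lim_{K\to\infty}\sqrt K\,\Gamma_\alpha(p,K)=\chi .$$

For $p\le1/K$ the inequality gives $\Gamma_0\le3/(K-1)$. With measurements this rare, no convergent rule has a noise-free step more than four times the standard step $1/(KL)$.

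## 5. Examples

By rescaling, we take $L=1$ from now on.

### 5.1. A Ridge Regression Problem

Put $k=K-1$ and $\lambda=k+\frac12$. The construction uses small constants $\delta>0$ and $\epsilon\in(0,1/K]$, and large integers $m$ and $b$, chosen in that order. Define $\eta$ and $\mu>0$ by
$$\eta=\frac1{2m}=\epsilon\mu^2 .$$

Write $\mathbf x=(\mathbf y,\mathbf z)\in\mathbb R^{bk}\times\mathbb R^{bm}$. Split the $\mathbf y$-coordinates uniformly at random into $b$ labelled groups of size $k$. Independently, split the $\mathbf z$-coordinates into $b$ labelled groups of size $m$.

Let $\mathbf a_j$ have entries $\pm1$ on the $j$-th $\mathbf y$-group, entries $\pm\sqrt\eta$ on the $j$-th $\mathbf z$-group, and zeros elsewhere. All signs are independent and fair. The $\mathbf a_j$ are orthogonal, so $A=\sum_j\mathbf a_j\mathbf a_j^\top$ satisfies
$$A^2=\lambda A,\qquad\mathbb EA=\operatorname{diag}(I,\eta I).$$

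Draw an independent weight $\theta$. With probability $\delta$ the sample is *weak*, and $\theta=\theta_0:=1/(2K)$. Otherwise it is *strong*, and $\theta$ is uniform on $[1,2\theta_1-1]$, where $\theta_1=(1-\delta\theta_0)/(1-\delta)$. Thus $\mathbb E\theta=1$. We take $\delta$ rational and small enough that $\theta\lambda\le K$ always. The loss is
$$f(\mathbf x,\xi)=\frac{(1-\mu)\theta}{2}\sum_{j=1}^b\langle\mathbf a_j,\mathbf x\rangle^2+\frac\mu2\|\mathbf x\|^2 .\tag{5}$$
This problem belongs to $\mathcal P(1,K)$ and has $\mathbf x^\star=0$.

In the *finite version*, strong samples have $\theta=\theta_1$. Listing the possible losses with multiplicities then makes $f$ a uniform finite average.

### 5.2. Its Diversity

Let $Y=\|\mathbf y\|^2$, $Z=\|\mathbf z\|^2$ and $r=Y/Z\in[0,\infty]$. Put $\Lambda=\lambda\,\mathbb E\theta^2\in[\lambda,K]$ and $\bar\mu=\mu+(1-\mu)\eta\in[\mu,2\mu]$. Since $\|\nabla f\|^2=Y+\bar\mu^2Z$ and $\mathbb E\|A\mathbf x\|^2=\lambda(Y+\eta Z)$,
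$$D=D(r)=1+(1-\mu)^2\,\frac{(\Lambda-1)r+\eta(\Lambda-\eta)}{r+\bar\mu^2}.$$
Consequently $D\le\Lambda$ everywhere, and
$$r\le\eta\ \Rightarrow\ D\le1+2K\epsilon,\qquad r\ge R\mu^2\ \Rightarrow\ D\ge1+(1-\mu)^2\frac{(\Lambda-1)R}{R+4}.\tag{6}$$

With the exact step $1/D(\mathbf x_t)$, the descent lemma gives $\mathbb Ef(\mathbf x_{t+1})\le(1-\mu/K)\,\mathbb Ef(\mathbf x_t)$. The exact method therefore converges linearly on (5).

## 6. Conclusion

Skipping any fixed fraction of the diversity measurements at random reduces the largest safe noise-free step from $1/L$ to order $1/(L\sqrt K)$. For continuous rules with finite memory, we found the asymptotically optimal constant for almost sure convergence and for every moment up to two.

The divergent examples have large dimension and condition number, which we have not quantified. The lower bound does not cover rules that choose when to measure, or that use information other than recent diversities.

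## Appendix A. Proofs

### A.1. Divergence

Consider a step of size $\gamma$ on (5). Put $c=1-\gamma\mu$ and $\tau=(1-\mu)\gamma\theta$, so that $\mathbf x'=(cI-\tau A)\mathbf x$. With $P_j=\langle\mathbf a_j,(\mathbf y,0)\rangle$ and $Q_j=\langle\mathbf a_j,(0,\mathbf z)\rangle$,
$$\begin{aligned}
Y'&=c^2Y-2c\tau\sum_jP_j(P_j+Q_j)+k\tau^2\sum_j(P_j+Q_j)^2,\\
Z'&=c^2Z-2c\tau\sum_jQ_j(P_j+Q_j)+\tfrac12\tau^2\sum_j(P_j+Q_j)^2 .
\end{aligned}\tag{7}$$

The sums $\sum P_j^2$, $\sum Q_j^2$ and $\sum P_jQ_j$ have means $Y$, $\eta Z$ and $0$. Two distinct coordinates receive the same label with probability at most $1/b$. Expanding in the independent signs therefore bounds the three variances by $2Y^2/b$, $2\eta^2Z^2/b$ and $\eta YZ/b$.

Up to an error with second moment $O(\|\mathbf x\|^4/b)$, uniformly in $\mathbf x$, $\gamma$ and $\theta$, the update (7) is thus
$$\begin{aligned}
Y'&=(c^2-2c\tau+k\tau^2)\,Y+k\tau^2\eta\,Z,\\
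Z'&=\tfrac12\tau^2\,Y+(c^2-2c\tau\eta+\tfrac12\tau^2\eta)\,Z .
\end{aligned}\tag{8}$$

The *reduced chain* follows (8) exactly, with $\gamma=\phi(\mathbf D)$. After each step it measures $D(r')$ with probability $p$. Fix any $\bar D\ge\Lambda$. The state $(r,\mathbf D)$ lies in the compact space $[0,\infty]\times[1,\bar D]^q$.

For large $m$ all four coefficients in (8) are positive. The transitions are then continuous in the state, and so is
$$G(r,\mathbf D)=\mathbb E_\theta\log\frac{Y'+Z'}{Y+Z}.$$

**Lemma 4** *Suppose $(1-p)^2\rho(h)>1$. In either version of the example, $\delta$ and $\epsilon$ can be chosen so that, for all large $m$ and every $\bar D\geq\Lambda$, every invariant law $\pi$ of the reduced chain has $\int G\,d\pi>0$.*

**Proof** Choose $\varrho\in(1,\rho(h))$ and $\delta$ so that $w=(1-p)(1-\delta)$ satisfies $w^2\varrho>1$. Define $\nu\in(0,1)$ by $w^2=\varrho^{-(1-\nu)}$. Below, $C$ denotes positive constants that do not depend on $m$, $\bar D$ or $\pi$.

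Take a two-sided stationary chain with law $\pi$, driven by independent weights and coins. Its list entries are values of $D(r)$, so they lie in $[1,\Lambda]$. Hence $v=\gamma\theta$ lies in $[v_-,2]$, where $v_-=\theta_0\min_{[1,K]^q}\phi>0$. Since $\rho\ge1-1/k$, (8) gives
$$r'=(1+O(\mu))\frac{\rho(v)r+kv^2\eta}{1+v^2r/2},\qquad\frac{Z'}Z=(1+O(\mu))\Big(1+\frac{v^2r}2\Big).\tag{9}$$

*Step 1: choice of constants.* Put $\gamma_\infty=\phi(\Lambda,\dots,\Lambda)$ and $X=\rho(\gamma_\infty\theta)$. We have $X<1$ on weak samples, so $\mathbb EX^{\nu/4}+\mathbb EX^{-\nu/4}>2$. Fix $\zeta\in\{\pm\nu/4\}$ with $\mathbb EX^\zeta>1$.

We can choose $\epsilon,\bar r,c_0>0$ small and $R$ large so that the following hold for all large $m$.

1. If all list entries are at most $1+2K\epsilon$, the sample is strong, and $r\le\bar r$, then $r'\ge\varrho r$.
2. If the sample is weak, then $r'-\frac23\eta\le(1-\frac34v)(r-\frac23\eta)$.
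3. Let $\mathcal E$ be the event that the current ratio and the ratios at the last $q$ measurements all lie in $(R\mu^2,\bar r)$. On $\mathcal E$ we have $\mathbb E_\theta(r')^\zeta\ge(1+c_0)r^\zeta$.

For property 1, $\rho(h)>1$ forces $h>2/k$, and $\rho$ increases beyond $1/k$. By continuity $\gamma$ is close to $h$. Since $\theta\ge1$, $\rho(v)$ exceeds $\varrho$ by a fixed margin, and (9) applies.

For property 2, $v\le1/(2K)$ gives $\rho(v)\le1-v$ and $kv^2\le\frac k{2K}v$. Hence $r'\le(1-\frac34v)r+\frac12v\eta$ for large $m$.

For property 3, (6) makes $\gamma$ close to $\gamma_\infty$ on $\mathcal E$. Then (9) makes $r'/r$ uniformly close to $X$.

*Step 2: large ratios are rare.* By (9) and stationarity,
$$\mu^2/C\le r\le C\quad\text{almost surely}.\tag{10}$$
Suppose that $\int G\,d\pi\le0$. Since $\log(1+r)$ is bounded and stationary,
$$0\ge\int G\,d\pi=\mathbb E\log(Z'/Z)\ge\mathbb Er/C-C\mu .$$
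Markov's inequality yields
$$\Pr(r\ge\bar r)\le C\mu .\tag{11}$$

*Step 3: small ratios are rare.* Start from $r\le R\mu^2=(R/\epsilon)\eta$. By property 2, a constant number $n_0$ of weak steps brings $r$ below $\eta$, and further weak steps keep it there.

With probability $(\delta p)^{n_0+q}$, the next $n_0+q$ samples are weak and each is followed by a measurement. By (6), all list entries are then at most $1+2K\epsilon$.

With further probability $w^N$, the next $N$ samples are strong and no measurement occurs. Take $N=\lceil\log_\varrho(C\bar r/\mu^2)\rceil$, with $C$ from (10). Property 1 forces $r\ge\bar r$ at one of these $N+1$ times. By stationarity and a union bound,
$$\Pr(r\le R\mu^2)\,(\delta p)^{n_0+q}\,w^N\le(N+1)\Pr(r\ge\bar r).$$
Since $w^N=\varrho^{-N(1-\nu)/2}\ge\mu^{1-\nu}/C$, (11) gives
$$\Pr(r\le R\mu^2)\le C\mu^\nu\log(1/\mu).\tag{12}$$

*Step 4: intermediate ratios are rare.* The ratio at the $j$-th most recent measurement has the same law as $r$. Indeed, the event that this measurement occurred at time $t-i$ depends only on the coins at times $t-i,\dots,t$, and these are independent of $r_{t-i}$. Thus (11) and (12) imply
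$$\Pr(\mathcal E^c)\le C\mu^\nu\log(1/\mu).$$

Let $\ell_-$ and $\ell_+$ be the minimum and maximum of $r^\zeta$ on the interval (10). Then $\ell_+/\ell_-\le C\mu^{-\nu/2}$. Stationarity and property 3 give
$$0=\mathbb E[(r')^\zeta-r^\zeta]\ge c_0\ell_-\Pr(\mathcal E)-\ell_+\Pr(\mathcal E^c).$$
Hence $1=\Pr(\mathcal E)+\Pr(\mathcal E^c)\le C\mu^{\nu/2}\log(1/\mu)$, which is false for large $m$. ■

**Lemma 5** *Fix parameters as in Lemma 4, with $m$ large. In the finite version, assume also that $\phi(D)=1/D$ and $\bar D=\Lambda$. There are $T_0$ and $b$ such that lazy SGD on (5), started at any $\mathbf x_0\ne0$ with any list in $[1,\bar D]^q$, satisfies*
$$\mathbb E\log\frac{\|\mathbf x_{T_0}\|^2}{\|\mathbf x_0\|^2}\ge1 .\tag{13}$$
*The one-step increments of $\log\|\mathbf x_t\|$ have conditional second moments bounded uniformly in the state and in $b$.*

**Proof** We begin with the moment bound. The eigenvalues of $cI-\tau A$ are $c\in[\frac34,1]$ and $c-\tau\lambda\in[-K,1]$. It therefore suffices to bound $\mathbb E_\theta\log^2|c-\tau\lambda|$. There are three cases.

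- For a weak sample, $c-\tau\lambda\ge\frac14$.
- For a strong sample with continuous weight, write $\tau\lambda=u\theta$. If $u\le\frac14$, then again $c-\tau\lambda\ge\frac14$. Otherwise $c-u\theta$ has a uniformly bounded density, and $\log^2|\cdot|$ is integrable near zero.
- For a strong sample in the finite version, $\gamma\ge1/\Lambda$ gives $\tau\lambda\ge(1-\mu)\theta_1/\mathbb E\theta^2$. Since $\mathbb E\theta^2<\theta_1\mathbb E\theta=\theta_1$, this exceeds $1$ by a fixed margin for large $m$.

Next, there is a $T_0$ such that the reduced chain satisfies $\mathbb E\sum_{t<T_0}G(r_t,\mathbf D_t)\ge2$ from every state. Otherwise, for each $T$, choose a state for which this sum is less than $2$, and average the laws of the first $T$ states. By compactness these averages have a weak limit point $\pi$. By continuity of the transitions and of $G$, the law $\pi$ is invariant and $\int G\,d\pi\le0$. This contradicts Lemma 4.

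The reduced chain does not depend on $b$. Run it and lazy SGD with the same weights and coins. After normalizing $Y+Z=1$, the map (8), the rule and the diversity are uniformly continuous on compact sets, and $Y'+Z'$ in (8) is bounded away from zero. The difference between (7) and (8) tends to zero in probability as $b\to\infty$, uniformly in the state.

By induction over the $T_0$ steps, the difference between the two logarithmic growths also tends to zero in probability, uniformly in the starting state. The moment bound gives uniform integrability, so the difference of their expectations tends to zero uniformly. This proves (13) for large $b$. ■

**Proof [Proof of Theorem 1]**

*(a)* Take $\bar D=\Lambda$. By Lemma 5, the increments of $\log\|\mathbf x_{jT_0}\|^2$ have conditional mean at least $1$ and bounded second moments. The strong law for martingales gives
$$\liminf_{j\to\infty}j^{-1}\log\|\mathbf x_{jT_0}\|^2\ge1\quad\text{almost surely}.$$
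By Borel–Cantelli, the one-step increments are almost surely $o(t)$, which covers the intermediate times. For $\phi(D)=1/D$, use the finite version and $\rho(1)=K-2$.

*(b)* Use continuous weights and $\bar D=K+K^2/\mu^2$. Let $\mathrm{Hub}(\mathbf u)$ equal $\frac12\|\mathbf u\|^2$ for $\|\mathbf u\|\le\sqrt\lambda$, and $\sqrt\lambda\|\mathbf u\|-\lambda/2$ otherwise. Replace (5) by
$$f(\mathbf x,\xi)=(1-\mu)\theta\,\mathrm{Hub}(A^{1/2}\mathbf x)+\tfrac\mu2\|\mathbf x\|^2 .$$
The Huber function is convex and $1$-smooth, so this problem is in $\mathcal P(1,K)$. It agrees with (5) on the unit ball. The gradient of the first term has norm at most $\theta\lambda\le K$. Hence the variance is at most $K^2$, and $D\le\bar D$ everywhere.

A step now applies $cI-\omega\tau A$, where $\omega\in(0,1]$ depends on $\mathbf x$ and $A$ but not on $\theta$. The moment bound of Lemma 5 therefore still holds, by conditioning on $A$.

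Each step multiplies the norm by at most $K$. A block of $T_0$ steps starting at norm at most $K^{-T_0}$ stays in the unit ball and satisfies (13). Every other block has expected logarithmic growth at least $-C$, for some constant $C$. Therefore
$$\mathbb E\log\frac{\|\mathbf x_{JT_0}\|^2}{\|\mathbf x_0\|^2}\ge J-(1+C)\sum_{j<J}\Pr\big(\|\mathbf x_{jT_0}\|>K^{-T_0}\big).$$

Exact gradient steps of size at most $1$ are nonexpansive, so $\mathbb E\|\mathbf x_t\|^2\le\|\mathbf x_0\|^2+tK^2$. By Jensen's inequality, the left side is at most $O(\log J)$. The average of the probabilities thus has lower limit at least $1/(1+C)$. The claim follows from $\|\nabla f(\mathbf x)\|\ge\mu\|\mathbf x\|$.

*(c)* In (5), take $\theta\equiv1$, let $\mathbf z$ be a scalar, and remove the $\mathbf z$-entries of the $\mathbf a_j$. Fix $\varrho$ with $(1-p)^{-1}<\varrho<\rho(h)^{\alpha/2}$.

By (7), $Y'/Y\to c^2-2c\tau+k\tau^2$ in probability as $b\to\infty$, uniformly in $\mathbf y\ne0$ and $\gamma$. For small $\mu$ and large $b$, it follows that $\mathbb E\|\mathbf y'\|^\alpha\ge\varrho\|\mathbf y\|^\alpha$ for all $\gamma$ in a neighborhood of $h$.

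Start at $(\mathbf y_0,1)$ with $\mathbf y_0\ne0$. As $\mathbf y_0\to0$ we have $D(\mathbf x_0)\to1$, so the initial step lies in that neighborhood when $\mathbf y_0$ is small. Restricting to the event that no further measurement occurs up to time $t$,
$$\mathbb E\|\mathbf x_t\|^\alpha\ge((1-p)\varrho)^t\|\mathbf y_0\|^\alpha\to\infty .\qquad■$$

### A.2. Convergence

Subtract a constant so that $f^\star=0$. Let $F_0=f$, and for $s>0$ let
$$F_s(\mathbf x)=\min_{\mathbf u}\Big\{f(\mathbf u)+\frac{\|\mathbf x-\mathbf u\|^2}{2s}\Big\}$$
be the Moreau envelope. Our potential is
$$V(\mathbf x)=\int_0^\infty\|\nabla F_s(\mathbf x)\|^\alpha\,ds .$$

**Lemma 6** *Let $f$ be convex and $1$-smooth with minimizer $\mathbf x^\star$, and let $\alpha\in(1,2]$. Then $V(\mathbf x)\le\|\mathbf x-\mathbf x^\star\|^\alpha/(\alpha-1)$, and $V=2f$ when $\alpha=2$. If $\mathbf g$ is square integrable with $\mathbb E\mathbf g=\nabla f(\mathbf x)$, and $0\le\gamma\le1$, then*
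$$\mathbb EV(\mathbf x-\gamma\mathbf g)\le V(\mathbf x)-\frac23\gamma\|\nabla f(\mathbf x)\|^\alpha+\frac{\gamma^\alpha(\mathbb E\|\mathbf g\|^2)^{\alpha/2}}{\alpha-1}.\tag{14}$$

**Proof** Write $\mathbf G_s=\nabla F_s(\mathbf x)$. We use the standard identities
$$\mathbf G_s=\nabla f(\mathbf x-s\mathbf G_s),\qquad F_s(\mathbf x)=\max_{\mathbf u}\big\{\langle\mathbf u,\mathbf x\rangle-f^*(\mathbf u)-\tfrac s2\|\mathbf u\|^2\big\},$$
where $f^*$ is the convex conjugate and the maximum is attained at $\mathbf G_s$.

The first identity, with monotonicity and Lipschitz continuity of $\nabla f$, gives
$$\langle\mathbf G_s,\nabla f(\mathbf x)\rangle\ge\|\mathbf G_s\|^2,\qquad\|\nabla f(\mathbf x)\|\le(1+s)\|\mathbf G_s\|.\tag{15}$$

Since $f^*$ is $1$-strongly convex, the second identity shows that $F_s$ is $(1+s)^{-1}$-smooth. Thus $\|\mathbf G_s\|\le\|\mathbf x-\mathbf x^\star\|/(1+s)$, which gives the bound on $V$.

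The second identity also shows that $F_s(\mathbf x)$ is convex in $s$, with derivative $-\frac12\|\mathbf G_s\|^2$. Hence $\|\mathbf G_s\|$ is nonincreasing. As $F_s(\mathbf x)\to0$ for $s\to\infty$,
$$2F_s(\mathbf x)=\int_s^\infty\|\mathbf G_v\|^2dv .\tag{16}$$
Taking $s=0$ gives $V=2f$ for $\alpha=2$.

Let $\mathbf x'=\mathbf x-\gamma\mathbf g$ and $e=\gamma(\mathbb E\|\mathbf g\|^2)^{1/2}$. The case $e=0$ is trivial, so assume $e>0$. Smoothness of $F_s$, followed by (15) and (16), gives
$$2\,\mathbb EF_s(\mathbf x')\le2F_s(\mathbf x)-2\gamma\|\mathbf G_s\|^2+\frac{e^2}{1+s}\le2F_{s+2\gamma}(\mathbf x)+\frac{e^2}{1+s}.$$
Define
$$\psi_1(v)=\mathbb E\|\nabla F_v(\mathbf x')\|^2,\qquad\psi_2(v)=\|\mathbf G_{v+2\gamma}\|^2+\frac{e^2}{(1+v)^2}.$$
By (16), the preceding inequality says that $\int_s^\infty\psi_1\le\int_s^\infty\psi_2$ for every $s\ge0$.

Put $\beta=\alpha/2$. The weight $\psi_2^{\beta-1}$ is positive and nondecreasing, so its superlevel sets are half-lines. Integrating the tail inequality over them yields
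$$\int_0^\infty\psi_2^{\beta-1}\psi_1\le\int_0^\infty\psi_2^\beta<\infty .$$
Concavity gives $\psi_1^\beta\le(1-\beta)\psi_2^\beta+\beta\psi_2^{\beta-1}\psi_1$, and so $\int\psi_1^\beta\le\int\psi_2^\beta$. By Jensen's inequality and subadditivity of $u\mapsto u^\beta$,
$$\mathbb EV(\mathbf x')\le\int_0^\infty\psi_1^\beta\le\int_0^\infty\psi_2^\beta\le V(\mathbf x)-\int_0^{2\gamma}\|\mathbf G_v\|^\alpha dv+\frac{e^\alpha}{\alpha-1}.$$
Finally, by (15), the subtracted integral is at least
$$\|\nabla f(\mathbf x)\|^\alpha\int_0^{2\gamma}(1+v)^{-2}dv\ge\tfrac23\gamma\|\nabla f(\mathbf x)\|^\alpha .\qquad■$$

**Lemma 7** *On a problem in $\mathcal P(1,K)$, run SGD from $\mathbf w$ with a constant step $\gamma\le h\le1$. Let $S^2=\mathbb E\|\nabla f(\mathbf w,\xi)\|^2$ and $M=\sqrt{1+Kh^2}$. The stochastic gradient $\mathbf g_t$ at step $t\geq0$ satisfies*
$$(\mathbb E\|\mathbf g_t\|^2)^{1/2}\le(1+t)M^tS .$$

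**Proof** Cocoercivity of the components gives
$$\mathbb E\|\nabla f(\mathbf x,\xi)-\nabla f(\mathbf w,\xi)\|^2\le K\langle\nabla f(\mathbf x)-\nabla f(\mathbf w),\mathbf x-\mathbf w\rangle\le K\|\mathbf x-\mathbf w\|^2 .\tag{17}$$
The same bound holds after centering the gradients.

Let $e_t^2=\mathbb E\|\mathbf x_t-\mathbf w\|^2$, and let $\sigma_w^2=S^2-\|\nabla f(\mathbf w)\|^2$. Split the update into its conditional mean and its noise. Nonexpansiveness of the exact gradient step and (17) give
$$e_{t+1}^2\le(e_t+\gamma\|\nabla f(\mathbf w)\|)^2+(\gamma\sqrt K e_t+\gamma\sigma_w)^2 .$$
The triangle inequality in $\mathbb R^2$ yields $e_{t+1}\le Me_t+\gamma S$, so $e_t\le\gamma StM^{t-1}$. By (17) again, $(\mathbb E\|\mathbf g_t\|^2)^{1/2}\le S+\sqrt Ke_t$. The claim follows since $\gamma\sqrt K\le M$. ■

**Proof [Proof of Theorem 2]** Let $\mathbf w\neq\mathbf x^\star$ be a measured iterate, let $\gamma=\phi_\alpha(D(\mathbf w))$, and let $\mathbf w^+$ be the next measured iterate. The number $N$ of steps between them is independent of the samples, and $\Pr(N>t)=(1-p)^t$.

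Apply (14) at each of these steps, keeping the negative term only at the first. Jensen's inequality and Lemma 7 give
$$\begin{aligned}
\mathbb E[V(\mathbf w^+)\mid\mathbf w]
&\le V(\mathbf w)-\frac23\gamma\|\nabla f(\mathbf w)\|^\alpha+\frac{B\gamma^\alpha D(\mathbf w)^{\alpha/2}}{\alpha-1}\|\nabla f(\mathbf w)\|^\alpha\\
&\overset{(2)}{\le} V(\mathbf w)-\frac13\gamma\|\nabla f(\mathbf w)\|^\alpha .
\end{aligned}$$
Sum over all measurements. Each $\mathbf x_t$ is measured with probability at least $p$, independently of its value. Writing $\Psi(\mathbf x)=\phi_\alpha(D(\mathbf x))\|\nabla f(\mathbf x)\|^\alpha$, we obtain
$$p\sum_{t\ge0}\mathbb E\Psi(\mathbf x_t)\le3V(\mathbf x_0).\tag{18}$$
Together with Lemma 6, this proves (3).

By (17) and strong convexity, $D$ is bounded outside every ball around $\mathbf x^\star$. For each $\varepsilon>0$ there is therefore a constant $C_\varepsilon$ with
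$$\|\mathbf x-\mathbf x^\star\|^\alpha\le\varepsilon+C_\varepsilon\Psi(\mathbf x)\quad\text{for all }\mathbf x .$$
By (18), $\Psi(\mathbf x_t)\to0$ almost surely and in mean. Both convergence claims follow.

For (4), take $\alpha=2$ and $u=\|\nabla f(\mathbf x)\|^2$. Since $D\le1+\sigma^2/u$,
$$\Psi(\mathbf x)\ge\frac{u^2}{(h^{-1}+3B)u+3B\sigma^2},$$
and the right side is convex in $u$. Let $\bar u$ be the left side of (4). Jensen's inequality and (18), with $V(\mathbf x_0)=2\Delta$, give
$$\bar u^2\le\frac{6\Delta}{pT}\big((h^{-1}+3B)\bar u+3B\sigma^2\big).$$
Solving this quadratic inequality proves (4). ■

**Proof [Proof of Corollary 3]** A rule with $\rho(h)>1+\chi^2$ fails to converge. For $\alpha>1$ this is Theorem 1(c). For $\alpha\le1$ it follows from Theorem 1(a) and Fatou's lemma. Solving $\rho(h)\le1+\chi^2$ gives the stated inequality, and hence $\limsup_K\sqrt K\,\Gamma_\alpha\le\chi$.

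Conversely, fix $0<\chi'<\chi$. There is an $\alpha'\in(1,2]$ with $\alpha'\ge\alpha$ and $(1-p)(1+\chi'^2)^{\alpha'/2}<1$. Use the rule $\phi_{\alpha'}$ with $h=\chi'/\sqrt K$. The constant $B$ does not depend on $K$, so $\phi_{\alpha'}(1)=h$ for large $K$. By Theorem 2, this rule converges almost surely and in all moments up to $\alpha'$. Thus $\liminf_K\sqrt K\,\Gamma_\alpha\ge\chi'$, and we let $\chi'\uparrow\chi$. ■

## Appendix B. Comparison to related works

The analysis in [14] balances descent against noise at a single iterate. Theorem 2 balances them over the whole interval between two measurements. For $\alpha=2$ the potential is the objective itself, as in [14].

The range $1<\alpha<2$ is needed to reach the almost sure threshold. There, $V$ plays the role of the integral of $\|\nabla f\|^\alpha$ along the gradient flow. At $\alpha=1$ that integral is the path length studied in [3]. The comparison of tail integrals in Lemma 6 is a classical majorization argument [4].

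Theorem 1(c) is a direct stability computation in the spirit of [12], based on a single long interval without measurements. It gives no information about typical trajectories. Theorem 1(a) also has to show that bursts recur often enough, and that their effect outlasts the corrective steps which follow.

The signed random groups in Section 5.1 are a balanced form of the sketch in [1]. The idea that rare runs of expansion produce power-law tails goes back to Kesten [7]. Deducing uniform growth from positive growth under every invariant law is a standard method in stochastic persistence [11].
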